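\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=1.2in,top=.8in,right=1.2in,nohead,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{A sharp ceiling on effective sample size stopping\\ in importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
Importance sampling (IS) can be run until an estimate of the multivariate effective sample size reaches a threshold $L$. With a poor proposal, the true effective sample size takes arbitrarily long to reach $L$. We ask how many samples this rule can actually demand, and show that there is a ceiling that does not depend on the target, the proposal, or the integrand. For $p$-dimensional integrands, the worst-case logarithm of the stopping time has exact order $L^{1+1/p}/(\log L)^{1/p}$. For $p=1$ we also obtain the sharp constant and an exponential limit law. The ceiling exists because the estimate tends to infinity when the weights collapse onto one sample. The same argument gives a sequential answer to a question of Chatterjee and Diaconis on self-normalized diagnostics. One additional check on the weights removes the ceiling at no asymptotic cost.
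\end{abstract}

\section{Introduction}

Many statistical computations reduce to evaluating an integral
\[
\mu_h:=\int_{\mathcal X}h(x)\,\pi(dx),\qquad h:\mathcal X\to\mathbb R^p,
\]
where only a multiple $\widetilde\pi$ of the target density $\pi$ is available. Importance sampling (IS) takes independent and identically distributed (iid) draws $X_1,X_2,\dots$ from a proposal density $q$. The self-normalized IS (SNIS) estimator is
\[
\widetilde\mu_h:=\sum_{i=1}^n\bar w_ih(X_i),\qquad\text{where}\quad
w_i=\frac{\widetilde\pi(X_i)}{q(X_i)},\quad \bar w_i=\frac{w_i}{w_1+\dots+w_n}.
\]

To choose $n$, \citet{AVE} introduce a multivariate effective sample size (M-ESS) and stop when its plug-in estimate reaches a threshold $L$ fixed in advance. Building on \citet{GW} and \citet{VFJ}, they show that confidence regions at termination are asymptotically valid. That guarantee fixes the problem and lets $L\to\infty$. A user, however, fixes $L$ and relies on the rule to run longer when the problem is harder. This raises a question: for a given $L$, what is the largest sample size that the rule can ask for?

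The closest earlier result concerns the unnormalized estimator. \citet[Theorem 2.1]{CD} show that if $\E_\pi h^2\le1$, then its estimated variance is below $v$, with probability at least $1-4v$, at a sample size no larger than $v^{-2}2^{1+v^{-3}}$, whatever $\pi$ and $q$ are. They leave open whether this bound can be improved, and they ask for analogues for self-normalized diagnostics. Such diagnostics ignore the scale of the weights, so they cannot be misled merely by all the observed weights being small.

Other work addresses related difficulties. \citet{CG} study the unreliability of the sample relative variance in rare-event simulation, and \citet{BG} bounds from below the sample size needed to certify a relative variance. \citet{BGY} analyze sequential stopping for a fixed model with infinite variance. For iid positive weights, the largest normalized weight tends to zero almost surely exactly when the mean is finite \citep{OB}, and otherwise its upper limit is one \citep{Kesten}; see also \citet{Pruitt}. These results do not bound a stopping time uniformly over problems.

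We make three contributions. First, we determine within a factor of two the smallest value that the estimated M-ESS can take for given weights. It is large when the weights are evenly spread, and it is also large when they collapse. Second, we prove that the stopping time has a ceiling, and that its worst-case logarithm has exact order $L^{1+1/p}/(\log L)^{1/p}$. For $p=1$ we find the limiting worst-case distribution. Third, we obtain a sharp distribution-free form of Kesten's dichotomy. It yields a ceiling for the usual SNIS variance estimate of a bounded integrand, and it identifies what a diagnostic must do to avoid one.

Two examples show that early termination also occurs at ordinary sample sizes. In a Gaussian problem where the true M-ESS needs more than $10^{47}$ draws to reach the threshold, the rule usually stops at its first check, after $1000$ draws. When $p$ is large enough, it stops at its first check in every problem.

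\section{Importance Weights and the Estimated Effective Sample Size}

Let $\Sigma$ be the covariance matrix of $h$ under $\pi$, let $\Omega$ be the limiting covariance matrix of $\sqrt n(\widetilde\mu_h-\mu_h)$, and write $|\cdot|$ for the determinant. The M-ESS of \citet{AVE} is $n(|\Sigma|/|\Omega|)^{1/p}$. With $d_i=h(X_i)-\widetilde\mu_h$, they estimate it by
\begin{equation}
M_n:=n\left(\frac{|\widehat\Sigma|}{|\widehat\Omega|}\right)^{1/p},\qquad
\widehat\Sigma:=\sum_{i=1}^n\bar w_id_id_i^T,\qquad
\widehat\Omega:=n\sum_{i=1}^n\bar w_i^2d_id_i^T.
\end{equation}

Let $\mathcal P_p$ be the class of problems $(\widetilde\pi,q,h)$ in which $0<w_1<\infty$ almost surely and $h(X_1)$ gives probability zero to every affine hyperplane of $\mathbb R^p$. The first condition amounts to not counting draws of zero weight. The second makes $\widehat\Sigma$ and $\widehat\Omega$ almost surely nonsingular for $n\ge p+1$, so that $M_n$ is defined. No moments are assumed.

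Write $u_1\ge\dots\ge u_n$ for the ordered normalized weights, and set
\begin{equation}
Q_n:=u_1,\qquad D_n:=u_1\cdots u_p\,(1-u_1-\dots-u_p).
\end{equation}
The next theorem shows that $D_n$ controls the smallest possible value of $M_n$. The proofs of all theorems are in the Appendix.

\begin{theorem}\label{th:det}
Fix $n\ge p+1$ positive weights. For any values $h(X_1),\dots,h(X_n)$ that make $\widehat\Sigma$ nonsingular,
\begin{equation}\label{eq:det}
M_n\ge\max\left\{\frac1{u_1},\ \{(p+1)D_n\}^{-1/p}\right\}\ge p+1.
\end{equation}
When $p=1$, we also have $M_n\ge1/(1-u_1+u_2)$.

Conversely, suppose that $h$ equals the $j$th unit vector at the sample with the $j$th largest weight, for $j=1,\dots,p$, and equals zero at the other samples. Then $\widehat\Sigma$ is nonsingular and $M_n\le D_n^{-1/p}$.
\end{theorem}

The inequality of arithmetic and geometric means gives $D_n\le\{(1-u_1)/p\}^p$. Since $(p+1)^{1/p}\le2$, it follows that
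\begin{equation}\label{eq:two}
M_n\ge\max\left\{\frac1{Q_n},\ \frac{p}{2(1-Q_n)}\right\}.
\end{equation}
The first term is the intended behavior: many samples share the weight, and the effective sample size is large. The second shows that $M_n\to\infty$ as one sample takes all the weight, for every $h$. In the same situation the estimate $K_n=1/\sum_i\bar w_i^2$ of \citet{Kong} tends to one. Such collapse is typical in high dimensions \citep{BBL}.

\begin{remark}
A dominant sample pulls $\widetilde\mu_h$ toward itself and so has a small residual. This is the mechanism behind the downward bias of sandwich variance estimators at points of high leverage \citep{MW}. Here both $\widehat\Sigma$ and $\widehat\Omega$ shrink, and $\widehat\Omega$ shrinks faster.
\end{remark}

\section{A Ceiling on the Length of the Simulation}\label{sec:main}

Given a minimum simulation effort $n^*\ge p+1$, the rule recommended by \citet{AVE} stops at
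\begin{equation}\label{eq:rule}
T_L:=\inf\{n\ge n^*:M_n\ge L\}.
\end{equation}
For confidence level $1-\alpha$ and relative tolerance $\epsilon$, they take
\begin{equation}\label{eq:L}
L=L_{\alpha,\epsilon,p}=\frac{\pi\,\chi^2_{1-\alpha,p}}{\Gamma(p/2+1)^{2/p}\,\epsilon^2}.
\end{equation}
In a fixed problem where $\widehat\Sigma$ and $\widehat\Omega$ are strongly consistent, $T_L/L\to(|\Omega|/|\Sigma|)^{1/p}$ almost surely. This limit is unbounded over problems, so one might expect the same of $T_L$. Our main result shows otherwise. Define
\[
\Lambda_p(L):=\frac{L^{1+1/p}}{(\log L)^{1/p}},\qquad
F_p(x;L,n^*):=\sup_{\mathcal P_p}\ \Pr\left\{\log\frac{T_L}{n^*}>x\Lambda_p(L)\right\}.
\]

\begin{theorem}\label{th:main}
For each $p\ge1$ there are constants $c_p,C_p\in(0,\infty)$ such that the following hold for every $x>0$.
\begin{enumerate}
\item[(a)] $F_p(x;L,n^*)\le2e^{-c_px}$ for all $L\ge2$ and $n^*\ge p+1$.
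\item[(b)] $F_p(x;L,n^*)\ge1-C_px-o(1)$ as $L\to\infty$, uniformly in $n^*$.
\item[(c)] $F_1(x;L,n^*)\to e^{-2x}$ as $L\to\infty$, uniformly in $n^*$.
\end{enumerate}
Parts (b) and (c) remain true if the supremum is restricted to problems with bounded weights and bounded $h$.
\end{theorem}

By (a) and (b), as $L\to\infty$,
\[
\sup_{\mathcal P_p}\E\log\frac{T_L}{n^*}\asymp\frac{L^{1+1/p}}{(\log L)^{1/p}}.
\]
For the threshold \eqref{eq:L}, this is of order $\epsilon^{-2-2/p}/\{\log(1/\epsilon)\}^{1/p}$. By (c), the worst-case median of $\log(T_L/n^*)$ for scalar $h$ is asymptotic to $(\log2)L^2/(2\log L)$.

Here is an informal account of the rate. To keep $Q_n$ above $1/L$ for a long time, the weights must have a tail so heavy that the largest normalized weights are typically of size $\eta\approx(\log L)/L$. With such a tail, a new weight exceeding $y$ times the running total arrives at rate about $\eta/y$ per unit of $\log n$. Just after it arrives, $D_n\approx\eta^{p-1}/y^p$. The rule therefore stops if $y\approx L\eta^{1-1/p}$, which happens at rate $\eta^{1/p}/L\approx1/\Lambda_p(L)$. The main work in the proof is to show that no distribution of the weights, however irregular, does better in order of magnitude.

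\begin{remark}
Part (a) holds even if $\widetilde\pi$ is not integrable, so the rule also declares convergence for an improper target. If $h(X_1)$ charges a hyperplane, as with indicator functions, the bound in (a) holds after adding the probability that $\widehat\Sigma$ is singular at $n^*$.
\end{remark}

\begin{remark}
The stopping time in Theorem 1 of \citet{AVE} includes a penalty $1/n$, which they drop to obtain \eqref{eq:rule}. With the penalty, the criterion reads $(L/M_n)^{1/2}+1/(n\epsilon|\widehat\Sigma|^{1/2p})\le1$. The extra term depends on the units of $h$, and rescaling $h$ makes it arbitrarily large or small. Our results concern the unit-free rule \eqref{eq:rule}, which is the one proposed for use.
\end{remark}

For $p=1$, the proof gives a statement about the weights alone. The results of \citet{Kesten} and \citet{OB} imply that, for iid weights,
\[
\tau_L:=\inf\{n\ge n^*:Q_n\le1/L\ \text{ or }\ Q_n\ge1-1/L\}
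\]
is almost surely finite. The next theorem determines how large it can be.

\begin{theorem}\label{th:Q}
Let $L\ge2$, $n^*\ge2$ and $x>0$. For every exchangeable sequence of positive weights,
\[
\Pr\left\{\log\frac{\tau_L}{n^*}>\frac{xL^2}{\log L}\right\}\le2e^{-c_1x}.
\]
As $L\to\infty$, the supremum of this probability over exchangeable sequences, or over iid sequences, converges to $e^{-2x}$, uniformly in $n^*$.
\end{theorem}

Thus any diagnostic that accepts both evenly spread weights and collapsed weights has a ceiling. The usual variance estimate $\widehat\Omega/n$ is an instance. If $0\le h\le1$, then $|d_i|\le1-\bar w_i$, and so
\[
\widehat\Omega/n\le\sum_{i=1}^n\bar w_i^2(1-\bar w_i)^2\le\min\{Q_n,\,2(1-Q_n)^2\}.
\]
For $v\le1/2$, this estimate is therefore at most $v$ at time $\tau_{1/v}$, whatever the target and proposal. Together with Theorem~\ref{th:main}, this gives self-normalized analogues of the theorem of \citet{CD}, in sequential form. The sequential form is necessary for $M_n$. Applying Theorem~\ref{th:main}(b) with small $x$ shows that, at any single prescribed sample size, there are problems with $\Pr(M_n\ge L)=o(1)$ as $L\to\infty$.

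The ceiling can be removed by refusing to stop on collapsed weights. Let
\begin{equation}\label{eq:guard}
T'_L:=\inf\{n\ge n^*:M_n\ge L\ \text{ and }\ Q_n\le1/2\}.
\end{equation}
For a proper target, $Q_n\to0$ almost surely, and $T_L\to\infty$ as $L\to\infty$ because each $M_n$ is finite. Hence, almost surely, $T'_L=T_L$ for all large $L$, and the two rules have the same limiting coverage. The first example below shows that $T'_L$ has no ceiling.

\section{Examples}

The ceiling in Theorem~\ref{th:main} is very large at customary values of $L$. The following examples show that the mechanism behind it can act immediately.

\subsection{Multivariate Normal}

Let $\pi=\mathcal N(\mu,I_p)$, $q=\mathcal N(0,I_p)$ and $h(x)=x$, and put $\sigma=\|\mu\|>0$. Since $\pi^2/q$ is $e^{\sigma^2}$ times the $\mathcal N(2\mu,I_p)$ density, $\Omega=e^{\sigma^2}(I_p+\mu\mu^T)$. The true M-ESS thus reaches $L$ at
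\begin{equation}\label{eq:true}
n=Le^{\sigma^2}(1+\sigma^2)^{1/p}.
\end{equation}
The weights are proportional to $e^{\sigma G_i}$, where the $G_i=\mu^TX_i/\sigma$ are iid standard normal.

Fix $L$ and $n^*$, and let $\sigma\to\infty$. Then $Q_n\to1$ in probability for every $n$, so \eqref{eq:two} gives $\Pr(T_L=n^*)\to1$. The worst proposals receive the smallest permitted simulation effort. At time $n^*$, the confidence ellipsoid based on $\widehat\Omega$ projects in the direction of $\mu$ onto an interval with center at most $\max_iG_i$ and half-width at most $(\chi^2_{1-\alpha,p})^{1/2}(\max_iG_i-\min_iG_i)$. The true value is $\sigma$, so the coverage at termination tends to zero. In contrast, $T'_L\to\infty$ in probability.

For a numerical case, take $p=100$, $\mu=(1,\dots,1)^T$, $\alpha=\epsilon=0.05$ and $n^*=1000$. Then $\sigma=10$, $L\approx8020$, and \eqref{eq:true} exceeds $10^{47}$. Let $G_{(1)}\ge G_{(2)}\ge\cdots$ be the ordered values among the first $1000$ draws. Since $D_n\le\prod_{j\le p}(u_j/u_1)$, Theorem~\ref{th:det} gives
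\[
\log M_{1000}\ge10\Big(G_{(1)}-\frac1{100}\sum_{j=1}^{100}G_{(j)}\Big)-\frac{\log101}{100}.
\]
The right side exceeds $\log L$ when the term in parentheses is at least $0.91$. Now $\Pr(G_{(1)}<2.85)<0.114$. The average of the top hundred values is at most $1.3+S/100$, where $S=\sum_i(G_i-1.3)_+$ has mean below $45.6$ and variance below $37.7$. By Chebyshev's inequality, that average exceeds $1.94$ with probability below $0.112$. Finally, $\Pr(G_{(1)}>5)<0.001$. So, with probability above $3/4$, the rule stops after $1000$ draws with $\|\widetilde\mu_h-\mu\|\ge5$.

\subsection{High-Dimensional Integrands}

By Stirling's formula, $L_{\alpha,\epsilon,p}\to2\pi e/\epsilon^2$ as $p\to\infty$ \citep[see also][]{VFJ}. On the other hand, $M_n\ge p+1$ by Theorem~\ref{th:det}. Once $p+1\ge L_{\alpha,\epsilon,p}$, we therefore have $T_L=n^*$ almost surely for every problem in $\mathcal P_p$. For $\alpha=\epsilon=0.05$, this happens from roughly $p=7000$ onward. In this range the stopping time carries no information about the proposal.

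\section{Discussion}

For a fixed problem with consistent covariance estimates and a small enough tolerance, the M-ESS rule uses the intended number of samples. For a fixed tolerance, its stopping time is bounded in probability over all problems, and Theorem~\ref{th:main} gives the size of that bound. We recommend checking the largest weight along with $M_n$, as in \eqref{eq:guard}. This supports the advice of \citet{AVE} to settle on a good proposal before applying their rule. The check removes the ceiling but does not certify accuracy, since no diagnostic based on the sample can detect target mass that the proposal has not visited \citep{CD}.

Some questions remain. For $p\ge2$ we have determined the order of the ceiling but not the constant. Our lower bounds use an integrand that varies rapidly where the weights are large, so the worst case over a restricted class of integrands may be smaller. We also do not claim that the ceiling obtained for $\widehat\Omega/n$ is sharp. Finally, the upper bound rests on exchangeability and does not cover adaptive proposals.

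\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{th:det}}

\begin{proof}
Label the samples so that $\bar w_i=u_i$. Then $M_n^{-p}=|\widehat\Omega/n|/|\widehat\Sigma|$. Since $\widehat\Omega/n\preceq u_1\widehat\Sigma$, we have $M_n\ge1/u_1$.

Let $z_i=(1,d_i^T)^T$ and $u^I=\prod_{i\in I}u_i$. Below, $I$ ranges over sets of $p+1$ indices and $J$ over sets of $p$ indices. Put $\Delta_I=\det(z_i)_{i\in I}$. The matrix $\sum_iu_iz_iz_i^T$ is block diagonal with blocks $1$ and $\widehat\Sigma$, so the Cauchy--Binet formula gives
\[
|\widehat\Sigma|=\sum_Iu^I\Delta_I^2,\qquad
|\widehat\Omega/n|=\sum_J(u^J)^2\{\det(d_j)_{j\in J}\}^2.
\]
Because $\sum_iu_iz_i=(1,0,\dots,0)^T$, linearity of the determinant in one column gives $\det(d_j)_{j\in J}=\sum_{i\notin J}\pm u_i\Delta_{J\cup\{i\}}$. Let $D(J)=u^J\sum_{i\notin J}u_i$. By the Cauchy--Schwarz inequality,
\[
|\widehat\Omega/n|\le\sum_JD(J)\sum_{i\notin J}u^{J\cup\{i\}}\Delta_{J\cup\{i\}}^2
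=\sum_Iu^I\Delta_I^2\sum_{J\subset I}D(J).
\]
Hence
\begin{equation}\label{eq:CB}
M_n^{-p}\le\max_I\sum_{J\subset I}D(J).
\end{equation}
Exchanging $j\in J$ for $i\notin J$ with $u_i\ge u_j$ replaces a factor $u_j(u_i+r)$ of $D(J)$ by $u_i(u_j+r)$, where $r\ge0$, so it does not decrease $D(J)$. Thus $D(J)\le D_n$, and $M_n^{-p}\le(p+1)D_n$. As a product of $p+1$ positive numbers with sum one, $D_n\le(p+1)^{-(p+1)}$. This proves \eqref{eq:det}. For $p=1$, we have $D(\{i\})\le1-u_1$ for all $i$ and $D(\{i\})\le u_2$ for $i\ge2$. So \eqref{eq:CB} gives $1/M_n\le1-u_1+u_2$.

For the converse, put $v=(u_1,\dots,u_p)^T$. Then $\widetilde\mu_h=v$ and $\widehat\Sigma=\mathrm{diag}(v)-vv^T$, which has determinant $D_n>0$. The $j$th column of $\widehat\Sigma$ is $u_jd_j$. Therefore $\widehat\Omega/n\succeq\sum_{j\le p}u_j^2d_jd_j^T=\widehat\Sigma^2$, and $M_n^{-p}\ge|\widehat\Sigma|=D_n$.
\end{proof}

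\subsection{Upper Bounds in Theorems~\ref{th:main} and~\ref{th:Q}}

Write $\Lambda=\Lambda_p(L)$. Call a collection of $n$ weights \emph{terminal} if $u_1\le1/L$, or if
\[
1-u_1+u_2\le1/L\quad(\text{for }p=1),\qquad (p+1)D_n\le L^{-p}\quad(\text{for }p\ge2).
\]
Here we set $u_j=0$ for $j>n$. Being terminal does not depend on the order of the weights. If $n\ge n^*$ and $w_1,\dots,w_n$ is terminal, then $T_L\le n$ by Theorem~\ref{th:det}. When $p=1$, also $\tau_L\le n$.

Let $b=\lceil\exp\{(\log L)^4\}\rceil$ and $B=\log b$. The key step bounds from below the chance of stopping while the sample size grows by a factor $b$.

\begin{lemma}\label{lem:window}
For each $p$ there are $\gamma>0$ and $L_0=L_0(p,\gamma)$ with the following property. Let $L\ge L_0$ and $N\ge b$, and list any numbers $a_1\ge\dots\ge a_N>0$ in uniformly random order. With probability at least $\gamma B/\Lambda$, the first $n$ of them are terminal for some $n\in(N/b,N]$. For $p=1$, any $\gamma\in(0,2)$ is allowed.
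\end{lemma}

\begin{proof}
All asymptotic statements are for $L\to\infty$, uniformly in $N$ and $(a_k)$. Generate the order from iid uniform labels $\xi_1,\dots,\xi_N$ on $(0,1)$, and say that rank $k$ is \emph{present at time} $s$ if $\xi_k\le s$. The number present at time $L/b$ is binomial with mean $NL/b\ge L$. Except with probability $e^{-L/8}=o(B/\Lambda)$, it exceeds half its mean, and so exceeds $N/b$. It therefore suffices to find a terminal collection at some time $s\in[L/b,1]$.

Let $\mathcal K$ be the set of integers in $[L,b/L^4]$. For $k\in\mathcal K$, define
\[
R_k=\sum_{j>k}a_j,\qquad\eta_k=\frac{ka_k}{R_k},\qquad S_k(s)=\sum_{j>k}a_jI(\xi_j\le s).
\]
The sum $S_k(s)$ is independent of $\xi_1,\dots,\xi_k$, and
\begin{equation}\label{eq:mom}
\E S_k(s)=sR_k,\qquad\Var\,S_k(s)\le a_k\,sR_k.
\end{equation}
Every time used below lies in $[L^{-3}/k,1]$ for some $k\in\mathcal K$, and hence in $[L/b,1]$. Fix $\delta\in(0,1/2)$, and set
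\[
A=(1-\delta)(1+1/p)\log L,\qquad r_0=(1-\delta)A/L.
\]

\emph{Case 1: $\eta_k\le r_0$ for some $k\in\mathcal K$.} Take $s=A/k$. Then $sR_k\ge La_k/(1-\delta)$, so \eqref{eq:mom} and Chebyshev's inequality give $\Pr\{S_k(s)<La_k\}\le1/(\delta^2L)$. Independently, none of the ranks $1,\dots,k$ is present with probability $(1-A/k)^k=(1-o(1))e^{-A}$. Hence $u_1\le1/L$ at time $s$ with probability at least $e^{-A}/2$, which is of larger order than $B/\Lambda$.

\emph{Case 2: $p\ge2$ and $\eta_k>r_0$ for all $k\in\mathcal K$.} The set $\mathcal J=\{j:2^j\in\mathcal K\}$ consists of between $B$ and $2B$ consecutive integers. For $j\in\mathcal J$, let $\zeta_j=\min(\eta_{2^j},1)\in(r_0,1]$. Since $\sum_{m\ge0}1/\{(m+1)(m+2)\}=1$, there is an integer $m\ge0$ such that, with $r=2^mr_0$,
\[
\#\{j\in\mathcal J:r<\zeta_j\le2r\}\ge\frac{B}{(m+1)(m+2)}.
\]
In particular $r<1$, so $m=O(\log L)$. Choose the integer $d$ so that $\theta=2^{-d}$ satisfies
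\[
\frac{r^{1/p}}{16L}<\theta\le\frac{r^{1/p}}{8L}.
\]
Then $d=O(\log L)$. Let $\mathcal G=\{j\in\mathcal J:j+d\in\mathcal J,\ \zeta_j>r,\ \zeta_{j+d}\le2r\}$. Because $B\ge(\log L)^4$,
\begin{equation}\label{eq:G}
\#\mathcal G\ge\#\{j:\zeta_j>r\}-\#\{j:\zeta_j>2r\}-d\ge\frac{B}{2(m+1)(m+2)}.
\end{equation}

For $j\in\mathcal G$, put $k=2^j$, $k'=k/\theta$ and $s=1/k'$. Let $E_j$ be the event that exactly one of the ranks $1,\dots,k'$ is present at time $s$, that this rank lies in $(k/2,k]$, and that $S_{k'}(s)\le2sR_{k'}$. By Markov's inequality,
\[
\Pr(E_j)\ge\frac k2\,s\,(1-s)^{k'-1}\cdot\frac12\ge\frac\theta{4e}.
\]
Let $t=2sR_{k'}/a_k$, so that $t\le2\theta/\eta_k\le2\theta/r$. On $E_j$ the largest weight present is at least $a_k$. Therefore
\[
1-u_1\le t,\qquad u_2\le\min(a_{k'}/a_k,\,t)\le t\zeta_{j+d}\le2rt.
\]
Using $p+1\le2^p$, we obtain
\[
(p+1)D_n\le2^pu_2^{p-1}(1-u_1)\le2^p(2r)^{p-1}t^p\le(8\theta)^p/r\le L^{-p}.
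\]
So the collection present at time $s$ is terminal.

The event $E_j$ requires a label at most $\theta2^{-j}$ among the ranks in $(2^{j-1},2^j]$. These requirements are independent for different $j$, so $\Pr(E_i\cap E_j)\le\theta^2/4$ for $i\ne j$. Since $\theta\,\#\mathcal G=o(1)$, Bonferroni's inequality and \eqref{eq:G} give
\[
\Pr\Big(\bigcup_{j\in\mathcal G}E_j\Big)\ge\frac{\theta\,\#\mathcal G}{12}
\ge\frac{2^{m/p}}{384(m+1)(m+2)}\cdot\frac{Br_0^{1/p}}L.
\]
The first factor has a positive infimum over $m\ge0$, and $r_0^{1/p}/L\ge1/(4\Lambda)$.

\emph{Case 3: $p=1$ and $\eta_k\ge L^{-1/2}$ for some $k\in\mathcal K$.} Take $s=L^{-3/2}/(4k)$. With probability at least $ks/4=L^{-3/2}/16$, exactly one of the ranks $1,\dots,k$ is present and $S_k(s)\le2sR_k\le a_k/(2L)$. On this event, $1-u_1+u_2\le2S_k(s)/a_k\le1/L$. The probability is again of larger order than $B/\Lambda$.

\emph{Case 4: $p=1$ and $r_0<\eta_k<L^{-1/2}$ for all $k\in\mathcal K$.} Set $\theta=(1-\delta)r_0/L=2(1-\delta)^3/\Lambda$. For $L\le k\le b/L^6$, take $s=\theta/k$ and $k'=\lceil L^{-1/4}/s\rceil$. Then $k<k'\le kL^2$, so $k'\in\mathcal K$, and
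\[
sR_{k'}\le sR_k\le(1-\delta)\frac{a_k}L,\qquad
a_{k'}=\frac{\eta_{k'}R_{k'}}{k'}\le L^{-1/4}sR_{k'}.
\]
By \eqref{eq:mom} and Chebyshev's inequality, $S_{k'}(s)+a_{k'}\le a_k/L$ with probability $1-O(L^{-1/4})$. Let $E_k$ be the event that this inequality holds and that $k$ is the only one of the ranks $1,\dots,k'$ present at time $s$. On $E_k$, we have $1-u_1+u_2\le1/L$.

Since $k's=o(1)$, we have $\Pr(E_k)=(1-o(1))\theta/k$, uniformly in $k$. Also $E_k\subset\{\xi_k\le\theta/k\}$, so $\Pr(E_k\cap E_l)\le\theta^2/(kl)$ for $k\ne l$. Over the range of $k$, $\sum1/k=(1-o(1))B$, and $\theta B=o(1)$. Bonferroni's inequality gives
\[
\Pr\Big(\bigcup_kE_k\Big)\ge(1-o(1))\,2(1-\delta)^3B/\Lambda.
\]
Cases 1, 3 and 4 cover $p=1$, and $\delta$ can be taken arbitrarily small.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Let the weights be exchangeable, let $L\ge L_0$, and put $N_j=n^*b^j$. Let $H_j$ be the event that $w_1,\dots,w_n$ is terminal for no $n\in(N_{j-1},N_j]$. Let $\mathcal F_j$ be generated by the unordered collection $w_1,\dots,w_{N_j}$ and by all the later weights. The events $H_{j+1},H_{j+2},\dots$ belong to $\mathcal F_j$. Given $\mathcal F_j$, the first $N_j$ weights are in uniformly random order, so Lemma~\ref{lem:window} gives $\Pr(H_j\mid\mathcal F_j)\le1-\gamma B/\Lambda$. Conditioning on $\mathcal F_1,\mathcal F_2,\dots$ in turn, with $m=\lfloor x\Lambda/B\rfloor$, yields
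\[
\Pr(H_1\cap\dots\cap H_m)\le(1-\gamma B/\Lambda)^m\le e^{\gamma B/\Lambda}e^{-\gamma x}.
\]
This bounds $\Pr(T_L>n^*e^{x\Lambda})$ and, for $p=1$, also $\Pr(\tau_L>n^*e^{x\Lambda})$. Since $B/\Lambda\to0$, we may enlarge $L_0$ so that the bound is at most $2e^{-\gamma x}$. Both stopping times are nondecreasing in $L$, and $\Lambda_p$ is bounded away from zero on $[2,L_0]$. Reducing the constant in the exponent therefore covers all $L\ge2$. For $p=1$, letting $L\to\infty$ and then $\gamma\uparrow2$ shows that the upper limit is at most $e^{-2x}$.
\end{proof}

\subsection{Lower Bounds in Theorems~\ref{th:main} and~\ref{th:Q}}

We first construct weights that keep $D_n$ above $L^{-p}$, and then embed them in an IS problem. Fix $x>0$ and $\delta\in(0,1/10)$. In this subsection, let
\[
A=(2+\delta)\log L,\qquad\eta=(1+\delta)^4A/L,\qquad N=\lfloor n^*e^{x\Lambda}\rfloor.
\]
For iid uniform variables $U_i$ on $(0,1)$, define
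\[
V_i=U_i^{-(1+\eta)},\qquad w_i=V_i+1/\eta.
\]

\begin{lemma}\label{lem:lower}
Let $H$ be the event that $D_k>L^{-p}$ for all $n^*\le k\le N$. As $L\to\infty$, uniformly in $n^*$, we have $\Pr(H)\ge1-Cx-o(1)$, where $C$ depends only on $p$ and $\delta$. For $p=1$, we also have
\[
\Pr(H)\ge e^{-\kappa x}-o(1),\qquad\text{where}\quad\kappa=\frac{(1+\delta)^4(2+\delta)}{1-3\delta}.
\]
\end{lemma}

\begin{proof}
The constants $c,c',c'',C'$ below are positive and depend only on $p$ and $\delta$. We use repeatedly that $\eta\log L\to0$.

\emph{Small sample sizes.} With probability at least $1-A\eta^{1/(1+\eta)}=1-o(1)$, we have $V_i\le1/\eta$ for all $i\le A$. For $p+1\le k\le A$, every normalized weight is then at least $1/(2A)$, so $D_k\ge(2A)^{-(p+1)}>L^{-p}$.

\emph{The bulk of the weights.} Cover the integers in $[\max(n^*,A),N]$ by consecutive blocks $[n,n']$ with $n'=\lfloor(1+\delta)n\rfloor$. At most $1+x\Lambda/\log(1+\delta)$ blocks are needed. For one block, put $y=(n/A)^{1+\eta}\ge1$ and
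\[
\Xi_k=\frac1y\sum_{i=1}^k\{\min(V_i,y)+1/\eta\}.
\]
Direct integration gives $\E\min(V_1,y)+1/\eta=(n/A)^\eta(1+\eta)/\eta$. Therefore
\[
\E\,\Xi_k=\frac kn\,\frac{(1+\eta)A}\eta=\frac kn\,\frac{(1+\eta)L}{(1+\delta)^4}.
\]
For $k\le n'$, the random part of $\Xi_k$ is a sum of independent variables in $[0,1]$ with total variance at most $L$. By Bernstein's inequality, except with probability $O(e^{-cL})$,
\[
\Xi_n\ge(1-\delta)A/\eta\qquad\text{and}\qquad\Xi_{n'}\le L/(1+\delta).
\]
The number $\nu$ of indices $i\le n$ with $V_i>y$ is binomial with mean $A$, so
\[
\Pr(\nu<p)\le A^{p-1}\E A^{-\nu}\le A^{p-1}e^{1-A}=o(L^{-2}).
\]
Since $\Lambda\le L^2$, with probability $1-o(1)$ the two bounds on $\Xi$ and the inequality $\nu\ge p$ hold in every block. We work on this event.

For $k\in[n,n']$, let $Y_1\ge\dots\ge Y_p$ be the $p$ largest of $w_1,\dots,w_k$, and let $R$ be the sum of the others. Then, for large $L$,
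\begin{equation}\label{eq:R}
(1-2\delta)\frac{k^{1+\eta}}\eta\le R\le\frac{LY_p}{1+\delta}.
\end{equation}
For the upper bound, note that $Y_p\ge y$. Each weight counted in $R$ thus satisfies $w_i/Y_p\le\min(V_i/y,1)+1/(\eta y)$, which gives $R\le Y_p\Xi_{n'}$. For the lower bound,
\[
R\ge y\Xi_n-p(y+1/\eta)\ge(1-\delta-o(1))\,yA/\eta=(1-\delta-o(1))\,n^{1+\eta}/\eta.
\]
It remains to use $k\le(1+\delta)n$ and $(1-\delta)/(1+\delta)>1-2\delta$.

\emph{A small $D_k$ requires a very large weight.} Suppose that
\[
D_k=\frac{RY_1\cdots Y_p}{(R+Y_1+\dots+Y_p)^{p+1}}\le L^{-p}.
\]
Choose $c'$ with $(1+pc')^{p+1}<(1+\delta)^p$. If $Y_1\le c'R$, then \eqref{eq:R} gives $D_k\ge(Y_p/R)^p(1+pc')^{-(p+1)}>L^{-p}$, a contradiction. So $Y_1>c'R$, and the total weight is at most $(p+1/c')Y_1$. It follows that
\begin{equation}\label{eq:jump}
Y_1^p\ge c''L^pRY_p^{p-1}.
\end{equation}
As $R$ and $Y_p$ are at least $1/\eta$, this implies $1/\eta=O(Y_1/L)$. Let $U_{(1)}\le U_{(2)}\le\cdots$ be the ordered values of $U_1,\dots,U_k$. Then $Y_1=(1+o(1))U_{(1)}^{-(1+\eta)}$ and $Y_p\ge U_{(p)}^{-(1+\eta)}$. Insert these and the lower bound in \eqref{eq:R} into \eqref{eq:jump}, and take the root of order $p(1+\eta)$. Since $(L^p/\eta)^{1/\{p(1+\eta)\}}\sim L\eta^{-1/p}\asymp\Lambda$, we find
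\begin{equation}\label{eq:U}
U_{(1)}\le C'\Lambda^{-1}k^{-1/p}U_{(p)}^{1-1/p}.
\end{equation}

\emph{General $p$.} Let $W_i$ be the $p$th smallest of $\{U_j:j\le n,\ j\ne i\}$. It is independent of $U_i$ and has mean at most $p/n$. If \eqref{eq:U} holds for some $k$ in the block, then $U_i\le C'\Lambda^{-1}n^{-1/p}W_i^{1-1/p}$ for some $i\le n'$. By the union bound and Jensen's inequality, this has probability at most
\[
2n\,C'\Lambda^{-1}n^{-1/p}(p/n)^{1-1/p}\le2pC'/\Lambda.
\]
Summing over the blocks proves the first claim.

\emph{The case $p=1$.} Here \eqref{eq:jump} gives $R/Y_1=O(1/L)$, so $D_k=(1+o(1))R/Y_1$. Hence $D_k\le1/L$ forces $Y_1\ge(1-o(1))LR$. By \eqref{eq:R}, for large $L$,
\[
U_{(1)}\le\frac\theta k,\qquad\text{where}\quad\theta=\frac\eta{(1-3\delta)L}=\frac\kappa\Lambda.
\]
So, outside an event of probability $o(1)$, $H$ can fail only if $U_i\le\theta/\max(i,n^*)$ for some $i\le N$. The probability that there is no such $i$ is
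\[
\prod_{i=1}^N\left(1-\frac\theta{\max(i,n^*)}\right)=\exp\{-\theta\log(N/n^*)+O(\theta)\}\to e^{-\kappa x}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds]
For $p=1$, we have $D_k=Q_k(1-Q_k)$, so $H$ implies $\tau_L>N$. Since $\kappa\to2$ as $\delta\to0$, this completes the proof of Theorem~\ref{th:Q}.

For Theorem~\ref{th:main}, fix $L$ and $n^*$. For $K>0$, let
\[
h_K(s)=(s^{-K},s^{-2K},\dots,s^{-pK})^T,\qquad0<s<1.
\]
Consider distinct sample points $s_1<\dots<s_n$. Their weights $s_i^{-(1+\eta)}+1/\eta$ are in decreasing order. Put $z_i=s_i^{-K}$ and
\[
P_j(z)=\frac z{z_j}\prod_{l<j}\left(1-\frac z{z_l}\right),\qquad j=1,\dots,p.
\]
The polynomial $P_j$ has degree $j$ and no constant term, so $(P_1(z),\dots,P_p(z))$ is an invertible linear image of $(z,\dots,z^p)$. Applying such a map to the values of $h$ does not change $M_n$. As $K\to\infty$, we have $z_i/z_l\to0$ for $i>l$, and hence $P_j(z_i)\to I(i=j)$. These limits are the values in the converse part of Theorem~\ref{th:det}. Since $M_n$ is continuous in the values of $h$ wherever $\widehat\Sigma$ is nonsingular, $\lim_{K\to\infty}M_n\le D_n^{-1/p}$.

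Apply this to $U_1,\dots,U_n$ for each $n\in[n^*,N]$. On $H$, almost surely, all of these finitely many values $M_n$ are below $L$ once $K$ is large. By Fatou's lemma, we can fix $K$ such that
\[
\Pr(M_n<L\text{ for all }n^*\le n\le N)\ge\Pr(H)-1/L.
\]
Finally, let $q$ be uniform on $(t,1)$ with $t=1/(NL)$, let $\widetilde\pi(s)=\{s^{-(1+\eta)}+1/\eta\}q(s)$, and let $h=h_K$. On $(t,1)$, the weights and $h$ are bounded. The problem belongs to $\mathcal P_p$, because a nonzero polynomial has finitely many roots. The law of its first $N$ draws is within $Nt=1/L$ of the law of $(U_1,\dots,U_N)$ in total variation. Therefore
\[
\Pr(T_L>N)\ge\Pr(H)-2/L.
\]
Lemma~\ref{lem:lower} with $\delta=1/20$ gives (b). For $p=1$, letting $L\to\infty$ and then $\delta\to0$ gives the lower bound in (c).
\end{proof}

\end{document}
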